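\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\renewcommand{\abstractname}{\vspace{-\baselineskip}}

\leftline{UDC 519.853.62}

\begin{center}
\textbf{SAMPLING INSTEAD OF SLIDING: A SHORT PROOF OF THE SEPARATE\\
GRADIENT BOUNDS FOR MINIMIZING A SUM OF FUNCTIONS}
\end{center}

\begin{abstract}
\noindent A short, self-contained proof is given of the theorem of Dvinskikh,
Omelchenko, Gasnikov and Tyurin: a smooth strongly convex function
$f+\frac1m\sum_k g_k$ can be minimized with $\tilde O(\sqrt{L_f/\mu})$ gradients
of $f$ and $\tilde O(\sqrt{mL_g/\mu})$ gradients of the $g_k$. The function $f$ is
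treated as one more term of the sum, and both bounds follow from a single
one-step inequality. The condition $mL_f\le L_g$ turns out to be unnecessary.
\end{abstract}

\section{Introduction}

A typical learning objective is an average of many losses plus a regularizer.
Accelerated variance reduction methods minimize it optimally when the proximal
map of the regularizer is cheap \cite{katyusha,rgem,varag}. When only the
gradient of the regularizer is available, one would like to pay for each part of
the objective according to its own smoothness. Accelerated gradient sliding does
this for two full gradients \cite{ags}. Dvinskikh, Omelchenko, Gasnikov and
Tyurin \cite{source} showed that such a separation is compatible with variance
reduction. Their proof nests three methods: Catalyst \cite{catalyst}, a composite
gradient method, and an accelerated variance reduction method. The errors passed
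between these levels are analysed in \cite{ivanova}. The shortest earlier route
known to us replaces the two outer levels by the accelerated extragradient scheme
of \cite{kovalev}. It still needs two acceleration theorems, one for the outer
scheme and one for the inner solver, and an accuracy condition joining them.

In Section~\ref{sec:main} the theorem is proved with one explicit iteration,
restarted periodically. Acceleration, variance reduction and the separation of
the oracles all come from the same calculation, and no convergence theorem is
quoted. The iteration is a non-uniformly sampled form of the method of Lan and
Zhou \cite{rgem}; the other borrowed ingredients are listed after the theorem.
Section~\ref{sec:app} treats problems without strong convexity and generalized
linear models.

\section{Main results}\label{sec:main}

The problem studied in \cite{source} is
\begin{equation}\label{eq:problem}
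F(x)=f(x)+\frac1m\sum_{k=1}^m g_k(x)\to\min_{x\in\mathbb R^n}.
\end{equation}
Here $f$ and the $g_k$ are convex, their gradients are Lipschitz with constants
$L_f>0$ and $L_g>0$, and $F$ is $\mu$-strongly convex with minimizer
$x_*$.\footnote{Convexity of the terms is the setting fixed in the introduction
of \cite{source}. No individual term is assumed to be strongly convex. The norm is
Euclidean, and $\tilde O$ hides logarithmic factors.} Put $L=L_f+L_g$ and
$\kappa=L/\mu$. We use the textbook inequality \cite[Theorem~2.1.5]{nesterov}
\begin{equation}\label{eq:smooth}
\ip{\nabla h(y)}{y-w}\ge h(y)-h(w)+\frac1{2M}\|\nabla h(y)-\nabla h(w)\|^2,
\end{equation}
valid for every convex $h$ with an $M$-Lipschitz gradient.\footnote{The function
$\varphi=h-\ip{\nabla h(y)}{\cdot\,}$ is minimal at $y$, so
$\varphi(y)\le\varphi(w-\nabla\varphi(w)/M)\le\varphi(w)-\|\nabla\varphi(w)\|^2/(2M)$.
This is \eqref{eq:smooth}.}

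\paragraph{The iteration.}
Write $F=\sum_{i=0}^m f_i$, where $f_0=f$ and $f_k=g_k/m$. The gradients of these
terms have Lipschitz constants $L_0=L_f$ and $L_k=L_g/m$. Set
\[
a_i=1+\sqrt{L_i/\mu},\qquad \theta=\frac1{a_0+\dots+a_m}.
\]
The two bounds we are aiming at are already visible in these weights:
\begin{equation}\label{eq:weights}
a_0=1+\sqrt{L_f/\mu},\qquad a_1+\dots+a_m=m+\sqrt{mL_g/\mu}.
\end{equation}
A \emph{run} from a point $c$ starts with $z=w_0=\dots=w_m=c$. Each step draws a
fresh index $i\in\{0,\dots,m\}$ with probability $\theta a_i$ and computes
\begin{equation}\label{eq:step}
\begin{aligned}
x&=(1-\theta)z+\theta\Bigl(c-\frac1\mu\sum_{j=0}^m\nabla f_j(w_j)\Bigr),
&\qquad y_i&=w_i+\frac{x-w_i}{a_i},\\
\Delta_i&=\nabla f_i(y_i)-\nabla f_i(w_i),
& z^+&=x-\frac{\Delta_i}{\mu a_i}.
\end{aligned}
\end{equation}
It then sets $w_i^+=y_i$ and $w_j^+=w_j$ for $j\ne i$. The gradients
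$\nabla f_j(w_j)$ are stored. Thus a run evaluates every $\nabla f_j$ once at the
start, and only $\nabla f_i(y_i)$ at each step.

\paragraph{One step.}
Let $u$ minimize $F+\frac\mu2\|\cdot-c\|^2$, so that $u=c-\nabla F(u)/\mu$. Define
\[
h_i(w)=f_i(w)-f_i(u)-\ip{\nabla f_i(u)}{w-u}\ge0,\qquad
\Psi=\frac\mu2\|z-u\|^2+\sum_i h_i(w_i).
\]
We claim that, conditionally on the current state,
\begin{equation}\label{eq:key}
\E\Psi^+\le(1-\theta)\Psi .
\end{equation}
The point $x$ does not depend on the index drawn, so the state determines $y_i$
and $\Delta_i=\nabla h_i(y_i)-\nabla h_i(w_i)$ for every $i$. The definition of
$x$ can be written as
\[
(1-\theta)(z-u)=(x-u)+\frac\theta\mu\sum_i\nabla h_i(w_i).
\]
Take squared norms, drop the square of the last term, and use
$(1-\theta)^2\le1-\theta$. This gives the first line below. The other two are
averages over $i$ with probabilities $\theta a_i$:
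\begin{align*}
\frac\mu2\|x-u\|^2
&\le(1-\theta)\frac\mu2\|z-u\|^2-\theta\sum_i\ip{\nabla h_i(w_i)}{x-u},\\
\E\,\frac\mu2\|z^+-u\|^2
&=\frac\mu2\|x-u\|^2-\theta\sum_i\ip{\Delta_i}{x-u}
  +\theta\sum_i\frac{\|\Delta_i\|^2}{2\mu a_i},\\
\E\sum_i h_i(w_i^+)
&=(1-\theta)\sum_i h_i(w_i)+\theta\sum_i\bigl(a_ih_i(y_i)-(a_i-1)h_i(w_i)\bigr).
\end{align*}
The sum of the three lines is
\[
\E\Psi^+\le(1-\theta)\Psi+\theta\sum_i\Bigl[a_ih_i(y_i)-(a_i-1)h_i(w_i)
+\frac{\|\Delta_i\|^2}{2\mu a_i}-\ip{\nabla h_i(y_i)}{x-u}\Bigr].
\]
By the definition of $y_i$, we have $x-u=(y_i-u)+(a_i-1)(y_i-w_i)$. Apply
convexity and $h_i(u)=0$ to the first part, and \eqref{eq:smooth} to the second:
\[
\ip{\nabla h_i(y_i)}{x-u}\ge h_i(y_i)
+(a_i-1)\Bigl(h_i(y_i)-h_i(w_i)+\frac{\|\Delta_i\|^2}{2L_i}\Bigr).
\]
Since $a_i(a_i-1)\ge L_i/\mu$, every square bracket is nonpositive. This proves
\eqref{eq:key}.

At the start of a run, $\Psi\le\frac{\mu+L}2\|c-u\|^2$ by smoothness. Hence the
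point $z^T$ reached after $T$ steps satisfies
\begin{equation}\label{eq:run}
\E\|z^T-u\|^2\le(1+\kappa)e^{-\theta T}\|c-u\|^2 .
\end{equation}

\paragraph{Restarts.}
Take $T=\lceil\theta^{-1}\ln(6+6\kappa)\rceil$, so that the factor in
\eqref{eq:run} is at most $1/6$. Strong convexity gives
$\ip{c-u}{u-x_*}=\frac1\mu\ip{\nabla F(u)}{u-x_*}\ge\|u-x_*\|^2$, and so
$\|c-x_*\|^2\ge\|c-u\|^2+3\|u-x_*\|^2$. By the inequality
$\|p+q\|^2\le3\|p\|^2+\frac32\|q\|^2$,
\begin{equation}\label{eq:half}
\E\|z^T-x_*\|^2\le\frac12\|c-u\|^2+\frac32\|u-x_*\|^2\le\frac12\|c-x_*\|^2 .
\end{equation}
During the run, index $i$ is drawn on average $\theta Ta_i\le\ell a_i$ times,
where $\ell=1+\ln(6+6\kappa)$.

To make the cost bounds hold with certainty, draw the $T$ indices in advance. If
the number of zero indices or the number of nonzero indices exceeds eight times
its mean, skip the run and put $c^+=c$. Otherwise perform it and put $c^+=z^T$.
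Call this a \emph{stage}. By Markov's inequality the run is skipped with
probability at most $1/4$, so \eqref{eq:half} gives
\[
\E\|c^+-x_*\|^2\le\E\|z^T-x_*\|^2+\frac14\|c-x_*\|^2\le\frac34\|c-x_*\|^2 .
\]
Including initialization, a stage evaluates $\nabla f$ at most $9\ell a_0$ times
and the $\nabla g_k$ at most $9\ell(a_1+\dots+a_m)$ times in total. After $K$
consecutive stages started at $c^0$,
\[
\E F(c^K)-F(x_*)\le\frac L2\,\E\|c^K-x_*\|^2\le\frac L2e^{-K/4}\|c^0-x_*\|^2 .
\]
Together with \eqref{eq:weights}, this proves the following.

\begin{theorem}\label{th:main}
Let $\|c^0-x_*\|\le R$, $0<\varepsilon<LR^2$ and
$K=\lceil4\ln(LR^2/\varepsilon)\rceil$. Then $\E F(c^K)-F(x_*)\le\varepsilon$, and
computing $c^K$ always takes at most
\[
9\ell K\bigl(1+\sqrt{L_f/\mu}\bigr)\ \text{ gradients }\nabla f
\quad\text{and}\quad
9\ell K\bigl(m+\sqrt{mL_g/\mu}\bigr)\ \text{ gradients }\nabla g_k .
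\]
In particular, if $\mu\le L_f$ and $m\le L_g/\mu$, then problem
\eqref{eq:problem} is solved with $\tilde O(\sqrt{L_f/\mu})$ evaluations of
$\nabla f$ and $\tilde O(\sqrt{mL_g/\mu})$ evaluations of the $\nabla g_k$.
\end{theorem}

Both conditions in the last sentence are assumed in \cite{source}. We therefore
recover Theorem~1 of that paper, without its further hypothesis $mL_f\le L_g$.
Replacing $\varepsilon$ by $\varepsilon\delta$ and applying Markov's inequality
gives $F(c^K)-F(x_*)\le\varepsilon$ with probability at least $1-\delta$; only the
logarithm in $K$ changes.

The ingredients come from earlier work. With equal weights, eliminating $z$ from
\eqref{eq:step} gives the Euclidean random gradient extrapolation method
\cite{rgem}. The splitting of a step into a prediction $x$ and a random correction
$z^+$ is used for proximal oracles in \cite{purecd,randprox}. Potentials of the
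type $\Psi$ appear in \cite{ssnm,wang}. Sampling by square roots of smoothness
constants is known from coordinate descent \cite{nuacdm,stich}, and the survey
\cite{survey} describes it as a form of complexity separation. It is applied to
finite sums in \cite{jin,wang}, and probabilities of essentially our form are used
with proximal oracles in \cite{spdhg}. The restarts are the ordinary proximal
point method, used for the same purpose in \cite[Appendix~A]{jin}.

What we add is the short derivation of \eqref{eq:key} and the observation that
counting the draws of each index then yields the theorem of \cite{source}. The
choice of weights matters for both. It matches the probability $\theta a_i$ with
the step $1/a_i$, so that the only condition to check is
$a_i(a_i-1)\ge L_i/\mu$, with no case distinction. It also avoids mixing equally
with the uniform distribution, as is done in \cite{wang}. Such a mixture would
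spend at least of the order of $\sqrt{L_g/(m\mu)}$ gradients on $f$, which is too
many when $mL_f\ll L_g$.

The nested methods keep some advantages outside the statement proved here. The
bounds on the calls of $\nabla f$ in \cite{ivanova,kovalev} do not contain the
factor $\ell$, and \cite{kovalev} allows a nonconvex $f$. Also, like \cite{rgem},
iteration \eqref{eq:step} in general stores a point and a gradient for every term.

\section{Application}\label{sec:app}

The proof of \eqref{eq:run} did not use strong convexity of $F$, so $\mu>0$ is a
free parameter there. Suppose that $F$ is only convex and has a minimizer with
$\|c-x_*\|\le R$. Make a single run with $\mu=\varepsilon/R^2$ and
$T=\lceil2\theta^{-1}\ln(1+\kappa)\rceil$. For
$F_c=F+\frac\mu2\|\cdot-c\|^2$, the inequality $F_c(u)\le F_c(x_*)$ gives both
$F_c(u)\le F(x_*)+\varepsilon/2$ and $\|c-u\|\le R$. Hence, by \eqref{eq:run},
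\[
\E F(z^T)\le\E F_c(z^T)\le F_c(u)+\frac{\mu(1+\kappa)}2\,\E\|z^T-u\|^2
\le F(x_*)+\varepsilon .
\]
The expected cost is $\tilde O(1+\sqrt{L_fR^2/\varepsilon})$ gradients $\nabla f$
and $\tilde O(m+\sqrt{mL_gR^2/\varepsilon})$ gradients $\nabla g_k$. No restarts
are needed.

We apply this to the example of \cite[Section~3]{source},
\[
F(x)=\frac12\ip{x}{Cx}+\frac1m\sum_{k=1}^m\phi_k(\ip{b_k}{x}).
\]
The matrix $C$ is positive semidefinite with largest eigenvalue $\lambda>0$. The
losses $\phi_k$ are convex with $\phi_k''=O(1/\varepsilon)$, as happens after
smoothing \cite{smoothing}, and each $\phi_k'$ costs $O(1)$ operations. The
vectors $b_k$ have $ms$ nonzero entries in total, where $1\le s\le n$, and
$\|b_k\|^2=O(s)$. Thus $L_f=\lambda$ and $L_g=O(s/\varepsilon)$.

For $k\ge1$ it suffices to store the number $\ip{b_k}{w_k}$ in place of $w_k$.
Dense vector updates are avoided by a change of variables in the manner of
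\cite{lee}. Keep $v=c-\frac1\mu\sum_j\nabla f_j(w_j)$ and write $z=v+\sigma d$,
starting from $\sigma=1$ and $d=c-v$. Step \eqref{eq:step} becomes
\[
\sigma^+=(1-\theta)\sigma,\qquad x=v+\sigma^+d,\qquad
v^+=v-\frac{\Delta_i}\mu,\qquad d^+=d+\frac{1-1/a_i}{\mu\sigma^+}\,\Delta_i .
\]
For $i\ge1$ only $\ip{b_i}{x}$ is needed, and $\Delta_i$ is a multiple of $b_i$.
Such a step therefore costs $O(s)$ arithmetic operations on average, while a step
with $i=0$ costs $O(n^2)$.

Table~\ref{tab} lists the totals, the last one in expectation. Apart from the term
$ms+n^2$, which is the size of the input, the estimate of \cite{source} is
recovered by a single loop and for every $\lambda$.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|c|c|c|}
\hline
Method & Arithmetic operations & Source\\ \hline
Fast gradient method &
$O\bigl((ms+n^2)\sqrt{(s/\varepsilon+\lambda)R^2/\varepsilon}\bigr)$ &
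\cite{nesterov}\\ \hline
Sliding, $\lambda\le1/(\varepsilon m)$ &
$\tilde O\bigl(s\sqrt{ms}\,R/\varepsilon+n^2\sqrt{\lambda R^2/\varepsilon}\bigr)$ &
\cite{source}\\ \hline
One run of \eqref{eq:step} &
$\tilde O\bigl(ms+n^2+s\sqrt{ms}\,R/\varepsilon+n^2\sqrt{\lambda R^2/\varepsilon}\bigr)$ &
this section\\ \hline
\end{tabular}
\caption{Cost of reaching accuracy $\varepsilon$ in the example}\label{tab}
\end{table}

\end{document}
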